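\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathrm E}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\IG}{I_{\mathrm{GMI}}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{A Short Proof of the Consistency Between Rate and MSE in Uniform Receiver Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit communication over a complex Gaussian channel with an i.i.d. Gaussian codebook, a symmetric receiver quantizer, and a scaled nearest neighbor decoder.
Zhou, Pang, and Zhang showed that the generalized mutual information (GMI) of this system is $\log(1+\SNR)-\log(1+\gamma\SNR)$, where $\gamma$ depends only on the quantizer.
For a uniform quantizer with $2K\ge4$ levels, they further showed that exactly one loading factor maximizes the GMI, that it is also the only minimizer of the mean square error (MSE), and that $\gamma$ equals the normalized minimum MSE at this point.
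Their argument compares derivatives of explicit Gaussian sums and imports a theorem on the convexity of the MSE.
We give a short proof of both results from the definitions, without the convexity theorem and without differentiating in the step size.
One step of Lloyd's method places $\gamma$ between two values of the MSE, and one integration by parts shows that this step has at most one fixed point.
The statement about minimizers of $\gamma$ and the MSE extends, with the same proof, to symmetric uniform quantizers with any number $M\ge3$ of levels and to generalized Gaussian quantizer inputs.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} gain placed before an analog-to-digital converter trades clipping against rounding.
A designer of quantizers would set it to minimize the mean square error (MSE), whereas a designer of communication links would set it to maximize the achievable rate.
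The two choices need not agree.
The main theorem of Zhou, Pang, and Zhang \cite[Theorem 8]{ZPZ} says that they do agree, and are unique, for a uniform quantizer of more than one bit under Gaussian signaling, Gaussian noise, and nearest neighbor decoding.
It is built on a rate formula for general symmetric quantizers \cite[Theorem 2]{ZPZ}.
The purpose of this paper is to prove both statements briefly and in full.

\subsection{Related Work on Rates Under Receiver Quantization}

The generalized mutual information (GMI) is the standard achievable rate for an independent and identically distributed (i.i.d.) codebook and a prescribed decoding metric \cite{GLT,LS}.
For Gaussian codebooks and nearest neighbor decoding, Zhang \cite{Zhang12} expressed it through the input-output correlation and evaluated it for real channels with symmetric quantization.
Its connections with estimation error and with reverse channel models are developed in \cite{GNND,Kramer}.

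Agreement between a signal-to-noise criterion and the MSE is familiar when the output levels can be chosen freely.
Rugini and Banelli \cite{RB} proved it for estimators ranging over a linear space, and noted that it can fail when a parameter such as a clipping threshold is optimized instead.
For quantizers whose thresholds and levels are all optimized, see \cite{Zhang12} and \cite[Sec. VII-C]{ZPZ}.

In a uniform quantizer, one parameter moves thresholds and levels together.
The proof in \cite{ZPZ} treats this case in four steps.
It rewrites two moments of the quantizer as sums of Gaussian densities and tails (Corollary 6 there).
It differentiates these sums to show that the GMI and the MSE have the same stationary points (Lemma 7).
It cites the strict convexity of the MSE to conclude that there is only one such point.
Finally, it uses the limits of zero and infinite gain (Proposition 4) to identify that point as a maximum of the GMI.

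\subsection{Related Work on the Optimal Step Size}

The optimality conditions for scalar quantizers are due to Lloyd \cite{Lloyd} and Max \cite{Max}.
Bucklew and Gallagher \cite{BG} showed that the error of an optimal uniform quantizer is orthogonal to its output.
These conditions are necessary, and they leave uniqueness open.
For uniqueness, \cite{ZPZ} refers to Hui and Neuhoff \cite[Sec. V-A]{HN} for the positivity of the second derivative of the MSE.
Na and Neuhoff \cite{NN} proved convexity for an even number of levels and several densities, including the Gaussian, by applying the Euler--Maclaurin formula to the second derivative and bounding the remainder.
They also showed that convexity fails for an odd number of levels.

The question has returned in neural network compression, where the scale and the assignment of inputs to levels are commonly treated as separate variables; see, e.g., \cite{Amboage}.
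In that context, von Berg, Datres, Knei{\ss}l, and Kutyniok \cite[Proposition 1]{vB} proved that the Gaussian MSE has a unique, nondegenerate critical point for an odd number of levels.
They work with an infinite series that separates rounding from clipping, and they also allow a continuous level parameter.\footnote{Our account of \cite{HN,NN,vB} rests on their stated results and methods, and on the description in \cite{ZPZ}, rather than on a line-by-line comparison of proofs. No result of these papers is used below.}

\subsection{This Work}

\subsubsection{Problem}
We seek a proof of \cite[Theorems 2 and 8]{ZPZ} that includes the uniqueness of the optimal loading factor, since that is the part for which \cite{ZPZ} relies on quantization theory.

\subsubsection{Method}
We give the thresholds and the levels separate spacings.
Minimizing the distortion over the level spacing gives $\gamma$, and minimizing it over the threshold spacing gives the MSE.
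These are Lloyd's two steps \cite{Lloyd}, restricted to uniform grids, and they reduce the theorem to the uniqueness of a fixed point.

The fixed point equation is the orthogonality condition of \cite{Max,BG}.
Its integrand changes sign in every quantization cell.
Our main observation is that the integrand has an explicit primitive that changes sign only once, at the edge of the quantization range.
After an integration by parts, uniqueness follows from the classical single-crossing argument for exponential kernels \cite{Karlin}, which we write out.

For the rate formula we combine two known devices: a Gaussian reverse channel \cite{BA,Kramer}, and a regression of the channel input on the quantizer input, as used in noisy source coding \cite{WZ} and in the Bussgang decomposition \cite{DB}.

\subsubsection{Summary of Contribution}
\begin{itemize}
\item
In Secs. II and III, we derive the rate formula of \cite[Theorem 2]{ZPZ} from the definition of the GMI.
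\item
In Sec. IV, we prove \cite[Theorem 8]{ZPZ} for every $K\ge2$.
Two short lemmas replace all four steps listed in Sec. I-A, including the imported convexity theorem.
No Gaussian sum is manipulated and no tail or remainder is estimated.
\item
In Sec. V, we check that the same lemmas give a unique common minimizer of $\gamma$ and the MSE for any number $M\ge3$ of levels and any generalized Gaussian quantizer input.
\end{itemize}

\emph{Notation}:
Logarithms are natural.
We write $\phi$ for the standard normal density and $Q$ for its upper tail, with $\phi(\infty)=Q(\infty)=0$.
The circularly symmetric complex Gaussian law with mean $\mu$ and variance $v$ is $\mathcal N_{\mathbb C}(\mu,v)$, and a bar denotes complex conjugation.

\section{Preliminaries}

\subsection{The Transceiver Model}

We adopt the model of \cite{ZPZ}.
The code symbols are i.i.d. copies of $X\sim\mathcal N_{\mathbb C}(0,\sigma_x^2)$.
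The channel is memoryless and delivers $V=hX+Z$, where $Z\sim\mathcal N_{\mathbb C}(0,\sigma^2)$ is independent of $X$.
Throughout, $0<\SNR=|h|^2\sigma_x^2/\sigma^2<\infty$.
With $\sigma_v^2=(|h|^2\sigma_x^2+\sigma^2)/2$, the normalized received signal and its quantized version are
\begin{align}\label{channel}
U=V/\sigma_v=G+\mathrm jG',\qquad Y=q(G)+\mathrm j\,q(G'),
\end{align}
where $G$ and $G'$ are independent standard normal variables.
The receiver gain is absorbed into the thresholds of $q$.

\subsubsection{Decoder}
Given $Y_1,\dots,Y_N$, the decoder returns a message $m$ that minimizes $\sum_{n=1}^N|Y_n-aX_n(m)|^2$, where $a\in\mathbb C$ is a design parameter.

\subsubsection{Quantizers}
A \emph{symmetric quantizer} has thresholds $0=\ell_0<\ell_1<\dots<\ell_K=\infty$ and levels $y_1,\dots,y_K\ge0$, not all zero, and acts as
\begin{align}
q(x)=y_k\,\mathrm{sgn}(x)\quad\text{if }\ell_{k-1}\le|x|<\ell_k.
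\end{align}
Its normalized MSE is $\mse=\E[(G-q(G))^2]$.
The \emph{uniform quantizer} $q_\ell$ with step size $\ell>0$ has $\ell_k=k\ell$ for $k<K$ and $y_k=(k-\frac12)\ell$.
Its resolution is $b=\log_2(2K)$ bits and its loading factor is $L=K\ell$.
Note that $q_\ell(x)=\ell q_1(x/\ell)$.
Away from the thresholds, $q_\ell(x)$ is the unique level nearest to $x$.

\subsection{The GMI as a Function of a Linear Estimation Error}

Let $X'$ be a copy of $X$ independent of $Y$.
With the scaling $a$ optimized as in \cite{ZPZ}, the GMI is
\begin{align}\label{gmi}
\IG=\sup_{a\in\mathbb C,\;s\ge0}\E[\imath(X,Y)],\qquad
\imath(x,y)=\log\frac{e^{-s|y-ax|^2}}{\E\big[e^{-s|y-aX'|^2}\big]}.
\end{align}
The next result is Zhang's formula \cite{Zhang12}, written in terms of an estimation error.

\textbf{Proposition 1}:
\emph{Suppose that $\E[|Y|^2]<\infty$ and that $\xi=\min_{\beta\in\mathbb C}\E[|X-\beta Y|^2]$ satisfies $0<\xi<\sigma_x^2$. Then}
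\begin{align}
\IG=\log\frac{\sigma_x^2}{\xi}.
\end{align}

\begin{IEEEproof}
Let $p$ be the density of $X$.
For fixed $y$, the function $p(x)e^{\imath(x,y)}$ is a probability density in $x$.
Completing the square identifies it as $\mathcal N_{\mathbb C}(\beta y,v)$, where
\begin{align}\label{param}
1/v=1/\sigma_x^2+s|a|^2,\qquad \beta=vs\overline a.
\end{align}
Using $1-t\le-\log t$, we obtain
\begin{align}
\E[\imath(X,Y)]=\log\frac{\sigma_x^2}{v}+1-\frac{\E[|X-\beta Y|^2]}{v}
\le\log\frac{\sigma_x^2}{v}+1-\frac{\xi}{v}\le\log\frac{\sigma_x^2}{\xi}.
\end{align}
Equality holds when $v=\xi$ and $\beta=\E[X\overline Y]/\E[|Y|^2]$, which is nonzero because $\xi<\sigma_x^2$.
This pair arises in (\ref{param}) from $a=(1-\xi/\sigma_x^2)/\beta$ and $s=|\beta|^2/(\xi(1-\xi/\sigma_x^2))>0$.
\end{IEEEproof}

\emph{Remark (achievability)}:
The usual threshold argument shows that every rate $R<\IG$ is achievable with this $a$.
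Fix $R'\in(R,\IG)$.
The decoder maximizes the score $\sum_n\imath(X_n(m),Y_n)$.
By the law of large numbers, the transmitted codeword scores above $NR'$ with probability tending to one.
Since $\E[e^{\imath(X',Y)}]=1$, Markov's inequality shows that any other codeword scores at least $NR'$ with probability at most $e^{-NR'}$.
A union bound over at most $e^{NR}$ competitors completes the argument.

\section{Achievable Rate Under Symmetric Quantization}

Associate with a symmetric quantizer the smallest MSE that can be reached by rescaling its output:
\begin{align}\label{gamma}
\gamma=\min_{c\in\mathbb R}\E\big[(G-c\,q(G))^2\big]=1-\frac{(\E[Gq(G)])^2}{\E[q(G)^2]}.
\end{align}
We have $\gamma>0$ because $q(G)$ takes finitely many values, and $\gamma<1$ because $\E[Gq(G)]>0$.

\textbf{Theorem 2} \cite[Theorem 2]{ZPZ}:
\emph{For the channel (\ref{channel}) with any symmetric quantizer, an i.i.d. complex Gaussian codebook, and scaled nearest neighbor decoding,}
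\begin{align}\label{rate}
\IG=\log(1+\SNR)-\log(1+\gamma\SNR).
\end{align}
\emph{Moreover, $\gamma=1-\mathcal A^2/\mathcal B$, where}
\begin{align}\label{AB}
\mathcal A=\sqrt{2\pi}\sum_{k=1}^Ky_k\big(\phi(\ell_{k-1})-\phi(\ell_k)\big),\qquad
\mathcal B=\pi\sum_{k=1}^Ky_k^2\big(Q(\ell_{k-1})-Q(\ell_k)\big).
\end{align}

\begin{IEEEproof}
Gaussian regression gives $X=\kappa U+W$, where $W$ has mean zero and is independent of $U$, and
\begin{align}
\E[|W|^2]=\frac{\sigma_x^2}{1+\SNR},\qquad 2|\kappa|^2=\frac{\sigma_x^2\,\SNR}{1+\SNR}.
\end{align}
Since $Y$ is a function of $U$, the substitution $\beta=\kappa c$ yields
\begin{align}
\E[|X-\beta Y|^2]=\E[|W|^2]+|\kappa|^2\,\E[|U-cY|^2].
\end{align}
The correlation $\E[U\overline Y]=2\E[Gq(G)]$ is real.
Hence the best $c\in\mathbb C$ is real, and the minimum of $\E[|U-cY|^2]$ is $2\gamma$.
Thus $\xi=\sigma_x^2(1+\gamma\SNR)/(1+\SNR)\in(0,\sigma_x^2)$, and Proposition 1 gives (\ref{rate}).
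Finally, integrating cell by cell with $x\phi(x)=-\phi'(x)$ gives $\E[Gq(G)]=\sqrt{2/\pi}\,\mathcal A$ and $\E[q(G)^2]=(2/\pi)\mathcal B$.
\end{IEEEproof}

\section{The Optimal Uniform Quantizer}

Fix $K\ge2$, and write $\gamma(\ell)$ and $\mse(\ell)$ for the quantities associated with $q_\ell$.
For $c,\ell>0$ define
\begin{align}
S_\ell=q_1(G/\ell),\qquad
\D(c,\ell)=\E\big[(G-cS_\ell)^2\big],\qquad
T(\ell)=\frac{\E[GS_\ell]}{\E[S_\ell^2]}>0.
\end{align}
Thus $\D(c,\ell)$ is the distortion with thresholds spaced by $\ell$ and levels spaced by $c$, and $T(\ell)$ is the unique minimizer of the quadratic $\D(\cdot,\ell)$.
In this notation,
\begin{align}
\mse(\ell)=\D(\ell,\ell),\qquad \gamma(\ell)=\D(T(\ell),\ell).
\end{align}

\subsection{A Lloyd Step and Its Fixed Point}

\textbf{Lemma 3}:
\emph{If $T(\ell)=\ell$, then $\gamma(\ell)=\mse(\ell)$. Otherwise,}
\begin{align}\label{sandwich}
\mse(T(\ell))<\gamma(\ell)<\mse(\ell).
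\end{align}

\begin{IEEEproof}
The first claim and the right inequality hold because $T(\ell)$ is the unique minimizer of $\D(\cdot,\ell)$.
For the left inequality, take any positive $c\ne\ell$.
Almost surely, $cS_c$ is the unique level of $q_c$ nearest to $G$, and $cS_\ell$ is also a level of $q_c$.
The two differ whenever $G$ lies strictly between $c$ and $\ell$: since $K\ge2$, one of $S_c,S_\ell$ is then $\frac12$ and the other is at least $\frac32$.
Therefore
\begin{align}\label{nearest}
\D(c,c)<\D(c,\ell).
\end{align}
Now set $c=T(\ell)$.
\end{IEEEproof}

\textbf{Lemma 4}:
\emph{The difference $T(\ell)-\ell$ has the same sign as a strictly decreasing function of $\ell$. In particular, $T$ has at most one fixed point.}

\begin{IEEEproof}
For $t\ge0$ let
\begin{align}\label{H}
H(t)=q_1(t)\left((t-q_1(t))^2-\tfrac14\right).
\end{align}
The rounding error $|t-q_1(t)|$ tends to $\frac12$ at each threshold, so $H$ is continuous and $H(0)=0$.
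Between thresholds, $H'(t)=2q_1(t)(t-q_1(t))$.
The error is at most $\frac12$ for $t\le K$ and exceeds $\frac12$ for $t>K$, so
\begin{align}\label{sign}
H\le0\ \text{ on }[0,K],\qquad H>0\ \text{ on }(K,\infty).
\end{align}
Use symmetry, substitute $G=\ell t$, and integrate by parts.
The boundary terms vanish because $H(0)=0$ and $H$ grows quadratically.
We obtain
\begin{subequations}\label{parts}
\begin{align}
\E[S_\ell^2]\,(T(\ell)-\ell)=\E[S_\ell(G-\ell S_\ell)]
&=\ell^2\int_0^\infty H'(t)\,\phi(\ell t)\,\mathrm dt\\
&=\ell^4\int_0^\infty tH(t)\,\phi(\ell t)\,\mathrm dt\\
&=\ell^4\phi(K\ell)\int_0^\infty tH(t)\,e^{\ell^2(K^2-t^2)/2}\,\mathrm dt.\label{last}
\end{align}
\end{subequations}
As $\ell$ grows, the exponential in (\ref{last}) increases for $t<K$, where $H\le0$, and strictly decreases for $t>K$, where $H>0$.
The last integral is therefore strictly decreasing in $\ell$.
\end{IEEEproof}

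\subsection{Consistency of the Two Criteria and the GMI-MMSE Formula}

\textbf{Theorem 5} \cite[Theorem 8]{ZPZ}:
\emph{Consider the channel (\ref{channel}) with a uniform quantizer of resolution $b>1$, an i.i.d. complex Gaussian codebook, and scaled nearest neighbor decoding. There is a loading factor $L^*=K\ell^*$, independent of $\SNR\in(0,\infty)$, with the following properties.}
\begin{itemize}
\item
\emph{It is the only maximizer of $\IG$ and the only minimizer of $\mse$.}
\item
\emph{With $\mmse=\min_{\ell>0}\mse(\ell)$, we have $0<\mmse=\gamma(\ell^*)\le\gamma(\ell)$ for all $\ell>0$, and the maximum GMI is}
\begin{align}\label{max}
\IG^*=\log(1+\SNR)-\log(1+\mmse\cdot\SNR).
\end{align}
\end{itemize}

\begin{IEEEproof}
The function $\mse(\ell)=\E[\min_{1\le k\le K}(|G|-(k-\frac12)\ell)^2]$ is continuous on $[0,\infty)$ by dominated convergence.
It equals $1$ at $\ell=0$ and tends to infinity with $\ell$ by Fatou's lemma.
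It also takes values below $1$, since Lemma 3 gives $\mse(T(\ell))\le\gamma(\ell)<1$.
Hence it attains its minimum at some $\ell^*>0$.

By (\ref{sandwich}), $\ell^*$ must be a fixed point of $T$, and so $\mmse=\gamma(\ell^*)>0$.
By Lemma 4, no other step size is a fixed point.
Thus (\ref{sandwich}) gives
\begin{align}
\mmse\le\mse(T(\ell))<\gamma(\ell)<\mse(\ell)\qquad\text{for every }\ell\ne\ell^*.
\end{align}
Both $\gamma$ and $\mse$ are therefore minimized at $\ell^*$ and nowhere else.
The statements on $\IG$ follow because (\ref{rate}) is strictly decreasing in $\gamma$.
\end{IEEEproof}

\emph{Remark}:
Since $T(\ell)/\ell=\sqrt{\pi/2}\,\mathcal A/\mathcal B$, the equation $T(\ell)=\ell$ is the condition $\mathcal A/\mathcal B=\sqrt{2/\pi}$ of \cite{ZPZ}.
The right inequality in (\ref{sandwich}) appears in \cite[Proposition 5]{ZPZ}.
The left inequality is what makes the comparison of derivatives unnecessary.
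Its strictness is the only use of $K\ge2$; for $K=1$, $\gamma$ equals $1-2/\pi$ at every step size.

This completes the proof of the main theorem.
The same reasoning also describes the rate away from its maximum, and recovers the one-bit bound of \cite[Corollary 9]{ZPZ}.

\textbf{Corollary 6}:
\emph{For $K\ge2$, both $\gamma$ and $\mse$ are strictly decreasing on $(0,\ell^*]$ and strictly increasing on $[\ell^*,\infty)$. Moreover, $\gamma(\ell)<1-2/\pi$ for all $\ell>0$.}

\begin{IEEEproof}
Let $\ell\ne\ell^*$ and $c=T(\ell)$, and take $\ell'$ strictly between $\ell$ and $c$.
By (\ref{nearest}) and the shape of the quadratic $\D(\cdot,\ell)$, we have $\mse(\ell')<\D(\ell',\ell)<\mse(\ell)$.
Next, $S_{\ell'}$ lies between $S_\ell$ and $S_c$, and differs from $S_\ell$ with positive probability.
Since $cS_c$ is almost surely the unique nearest level, convexity of $z\mapsto(G-cz)^2$ gives $\D(c,\ell')<\D(c,\ell)$.
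Hence $\gamma(\ell')<\gamma(\ell)$.

By Lemma 4, $c-\ell$ has the sign of $\ell^*-\ell$, so every sufficiently small move from $\ell$ toward $\ell^*$ lowers both functions.
Both are continuous (for $\gamma$, see (\ref{AB})).
On a compact interval lying on one side of $\ell^*$, each therefore attains its minimum only at the endpoint nearer to $\ell^*$.
This proves strict monotonicity.
Finally, $S_\ell$ converges boundedly to a positive multiple of $\mathrm{sgn}(G)$ as $\ell\to0$ and as $\ell\to\infty$, so $\gamma(\ell)\to1-2/\pi$ in both limits.
\end{IEEEproof}

\section{Discussions on Other Level Counts and Input Densities}

Lemmas 3 and 4 use little about the quantizer or its input.
Let $q_1$ now round to the nearest of the $M$ points $-\frac{M-1}2,-\frac{M-3}2,\dots,\frac{M-1}2$.
Keep the definitions of $S_\ell$, $\D$, $T$, $\gamma$, and $\mse$ from Sec. IV.

\textbf{Proposition 7}:
\emph{Let $M\ge3$, and let $G$ have unit variance and a density $f(x)\propto e^{-\lambda|x|^r}$ with $\lambda,r>0$. Then $T$ has exactly one fixed point. It is the only minimizer of $\gamma$ and the only minimizer of $\mse$, and the two minima are equal.}

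\begin{IEEEproof}
We still have $\E[GS_\ell]>0$, and hence $T(\ell)>0$ and $\gamma(\ell)<1$.
Since $M\ge3$, the quantizer $q_1$ has a smallest positive threshold $\tau$.
Then $S_c\ne S_\ell$ when $G$ lies strictly between $\tau c$ and $\tau\ell$, so Lemma 3 holds.

Put $K=M/2$ and define $H$ by (\ref{H}).
It is again continuous, vanishes at $0$, and satisfies (\ref{sign}); for odd $M$ it vanishes on $[0,\frac12]$.
The calculation (\ref{parts}) becomes
\begin{align}
\E[S_\ell^2]\,(T(\ell)-\ell)=\lambda r\,\ell^{r+2}f(K\ell)\int_0^\infty t^{r-1}H(t)\,e^{\lambda\ell^r(K^r-t^r)}\,\mathrm dt.
\end{align}
The integral is finite and strictly decreasing in $\ell$ by (\ref{sign}), so Lemma 4 holds.

The proof of Theorem 5 now applies with one change.
For odd $M$, dominated convergence gives $\mse(\ell)\to1$ as $\ell\to\infty$.
A minimizer still exists because $\mse$ takes values below $1$.
\end{IEEEproof}

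\emph{Remark}:
For Gaussian $G$ and odd $M$, uniqueness of the MSE minimizer is already contained in \cite{vB}.
Theorem 2 covers this quantizer by taking $y_1=0$, so (\ref{max}) holds for it as well.
For $r\ne2$, Proposition 7 concerns quantization only, and we make no claim about achievable rates.

\section{Concluding Remarks}

For the Gaussian transceiver considered here, rate maximization and MSE minimization agree because $\gamma$ and the MSE are the two partial minima of the single function $\D(c,\ell)$.
The optimum is unique because the rounding error exceeds half a step exactly in the overload region, which leaves $H$ with one change of sign.

The argument does not establish the convexity of the MSE, and it does not address the high-resolution asymptotics in \cite{ZPZ}.
The rate formula also depends on the Gaussian codebook, so finite constellations would require a different treatment.

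\end{document}
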